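\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\PROP}{\mathsf{PROP}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{PROPX and Pareto Optimality for Chores Are Incompatible\\ for Four or More Agents with Equal Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An allocation of indivisible chores is proportional up to any item (PROPX) if each agent is within her proportional share once any one of her chores is dropped. It has been open whether agents with equal shares and strictly positive additive costs always have an allocation that is both PROPX and Pareto optimal. The known counterexamples need either zero costs or unequal shares. We show that the answer is no for every number $n\geq4$ of agents. In our instances, every PROPX allocation can be replaced by one that all agents strictly prefer, so even weak Pareto optimality is unattainable. For every fixed $\lambda\geq1$, the same impossibility holds if an agent may exceed her share by $\lambda$ times the cost of the cheapest chore in her bundle. The instances have a very large number of chores. On the positive side, under equal shares and strictly positive additive costs, PROPX and Pareto optimality are compatible for any number of agents who rank the chores in the same order.
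\end{abstract}

\section{Introduction}

When $n$ equally responsible agents divide a set of chores, proportionality~\cite{Steinhaus} asks that nobody bear more than a $1/n$ fraction of her own cost for the whole set. Indivisible chores can make this impossible, so the requirement is usually relaxed by one chore. Proportionality up to one item (PROP1)~\cite{CFS} lets an agent disregard the most costly chore in her bundle. Proportionality up to any item (PROPX) lets her disregard only the least costly one. For additive costs, both relaxations can always be met, and in polynomial time~\cite{Moulin,LLW}.

A fair allocation is hard to defend if the agents would all agree to replace it. One therefore also asks for Pareto optimality (PO). For additive chores, PO can be combined with PROP1~\cite{AMS}, and even with envy-freeness up to one item (EF1)~\cite{Mahara}. Envy-freeness up to any item (EFX), by contrast, may be unattainable even without an efficiency requirement~\cite{HT}. This leaves PROPX as the natural ``up to any item'' guarantee that might always be available together with efficiency.

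Aziz, Li, Moulin, Wu, and Zhu~\cite{ALMWZ} observed that zero costs can make PROPX and PO incompatible, and asked what happens when all costs are positive. Aziz and Li~\cite{AL} gave counterexamples with positive costs in which the agents have unequal shares. For $n\geq3$ those shares can be arbitrarily close to equal, but some of the costs vanish in the limit. The standard, unweighted problem was left open in both papers:

\begin{quote}
\textit{Do agents with equal shares and strictly positive additive costs always have an allocation that is PROPX and PO?}
\end{quote}

Equal shares create a specific obstacle to a counterexample. In every PO allocation, some agent regards her own bundle as a cheapest one, since otherwise bundles could be traded along a cycle. With equal shares this agent is within her proportional share, so she is a natural recipient for any chore that causes a PROPX violation elsewhere. A counterexample must ensure that every such repair opens up a new Pareto improvement.

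We construct such a counterexample for every $n\geq4$.

\subsection{Main Results}

Our main result, Theorem~\ref{thm:main}, gives for every $n\geq4$ an instance with equal shares and strictly positive additive costs in which no PROPX allocation is even \emph{weakly} Pareto optimal: some other allocation is strictly better for every agent. The theorem also covers a weaker fairness requirement. PROPX allows an agent to exceed her share by the cost of the cheapest chore she holds. For every fixed $\lambda\geq1$, there is a counterexample even when this allowance is multiplied by $\lambda$. Moreover, the incompatibility survives all sufficiently small perturbations of the costs (Corollary~\ref{cor:robust}).

The proof has two parts. The first is a general construction (Proposition~\ref{prop:realize}). Given a finite list of cost tables satisfying three conditions, it produces chores whose nearly proportional allocations are all described by those tables. At the same time, as soon as one agent is allowed to exceed her share by a small fixed amount, the same chores can be rebalanced almost as if they were divisible. The second part adds one \emph{personal} chore per agent, which costs her very little, and designs the tables. PROPX always forces some agent to leave her personal chore to another. Returning it to her yields a saving, and we show that the saving can always be spread over all agents.

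Our second result shows that disagreement about the ranking of the chores is necessary for a counterexample. With equal shares and strictly positive additive costs, a PROPX and PO allocation exists for any number of agents whenever all agents order the chores in the same way (Theorem~\ref{thm:ido}).

Two agents with equal shares and positive costs always have a PROPX and PO allocation~\cite{ALMWZ}. We do not treat three agents with general costs. Our instances are finite but extremely large, and we have not tried to make them small.

\subsection{Other Related Work}

The closest papers are~\cite{ALMWZ} and~\cite{AL}. For strictly positive costs, the first proves compatibility of PROPX and PO for lexicographic and for bi-valued costs. It also shows that PROPX is incompatible with fractional Pareto optimality, which is stronger than PO. The second proves compatibility for positive costs when there are at most as many chores as agents. Personal chores of very small cost appear in the $n$-agent example of~\cite{AL}, and we borrow that device.

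\paragraph{EFX and Efficiency}
For additive chores EFX implies PROPX, so impossibility results for EFX do not carry over to PROPX. He and Tao~\cite{HT} showed that EFX and PO are incompatible for $n\geq4$ agents with positive bi-valued costs, a class in which PROPX and PO are compatible. Davidiuk, Dementiev, and Ignatiev~\cite{DDI} proved that EFX and PO are compatible for two types of chores with positive costs. Under identical orderings, EFX allocations of chores exist~\cite{LLW}, but that result does not provide PO. For goods with positive values, Plaut and Roughgarden~\cite{PR} obtained EFX and PO from a leximin rule for two additive agents and for identical valuations. Mahabadi, Ramakrishnan, and Tarnawski~\cite{MRT} showed that this compatibility fails in general.

\paragraph{Techniques}
Kurokawa, Procaccia, and Wang~\cite{KPW} disproved the existence of maximin-share allocations by choosing common item values under which only a few partitions are balanced, and then adding much smaller agent-specific terms. We use the same layering. By itself it cannot settle our question, because PROPX also admits unbalanced partitions, and each of these must be dominated too. The rebalancing property in Proposition~\ref{prop:realize} deals with them. Our positive result adapts the leximin argument of~\cite{PR}, comparing agents through positions in the common ordering.

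\section{Model and Solution Concepts}

There is a set $N=\{1,\ldots,n\}$ of agents and a finite set $M$ of chores. Agent $j$ has a cost $c_j(e)$ for each chore $e$, and $c_j(S)=\sum_{e\in S}c_j(e)$ for $S\subseteq M$. Other functions on chores are extended to sets in the same way. Costs are \emph{strictly positive} if $c_j(e)>0$ for all $j$ and $e$. An allocation $\bX=(X_1,\ldots,X_n)$ of a set of chores is an ordered partition of that set, in which agent $j$ receives $X_j$. Unless another set is named, the set being allocated is $M$. Shares are equal throughout, so the proportional share of agent $j$ is $\PROP_j=c_j(M)/n$. Her \emph{excess} under $\bX$ is $c_j(X_j)-\PROP_j$. We write $[k]=\{1,\ldots,k\}$.

\begin{definition}[PROPX]
An allocation $\bX$ is \emph{PROPX} if $c_j(X_j\setminus\{e\})\leq\PROP_j$ for all $j\in N$ and $e\in X_j$. For $\lambda\geq1$, it is \emph{PROPX with tolerance $\lambda$} if
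\[
c_j(X_j)\leq\PROP_j+\lambda\,c_j(e)\qquad\text{for all }j\in N\text{ and }e\in X_j.
\]
\end{definition}

Tolerance $1$ is PROPX itself, and a larger tolerance gives a weaker requirement.

\begin{definition}[PO and weak PO]
An allocation $\bY$ \emph{dominates} $\bX$ if $c_j(Y_j)\leq c_j(X_j)$ for all $j$, with at least one strict inequality. It \emph{strictly dominates} $\bX$ if all $n$ inequalities are strict. An allocation is \emph{Pareto optimal (PO)} if no allocation dominates it, and \emph{weakly PO} if no allocation strictly dominates it.
\end{definition}

Every PO allocation is weakly PO.

\section{PROPX and Pareto optimality under equal shares}

\subsection{Prescribing the nearly proportional allocations}

In the following proposition, each element $s$ of a finite set $\mathcal S$ of \emph{states} describes a partition into $n$ bundles. The entry $d^s_j(b)$ is the amount by which bundle $b$ should cost agent $j$ more than a common reference value $P$.

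\begin{proposition}
\label{prop:realize}
Let $n\geq4$, let $\eta,D,\theta>0$, and let $\kappa_1,\ldots,\kappa_n<D-\eta$. Let $\mathcal S$ be a nonempty finite set. For each $s\in\mathcal S$, let an agent $i_s$, a number $\delta_s>0$, and a real table $(d^s_j(b))_{j,b\in N}$ be given. Suppose that $\sum_s\delta_s\leq\eta$ and that, for every $s$,
\begin{itemize}
\item[\textup{(T1)}] $d^s_{i_s}(i_s)=\eta-\delta_s$, and $d^s_j(i_s)=\eta$ for all $j\neq i_s$;
\item[\textup{(T2)}] $\sum_{b\in N}d^s_j(b)=-\kappa_j$ for all $j$;
\item[\textup{(T3)}] $\sum_{b\neq i_s}\min_j d^s_j(b)\geq-D$.
\end{itemize}
Then, for arbitrarily large values of $P$, there is a finite set $F$ of chores with strictly positive additive costs and the following properties.
\begin{itemize}
\item[\textup{(a)}] For each $s$ there is a partition $(B^s_b)_{b\in N}$ of $F$ with $c_j(B^s_b)=P+d^s_j(b)$ for all $j$ and $b$.
\item[\textup{(b)}] If an allocation of $F$ costs every agent less than $P+\eta$, then its bundles are $B^s_1,\ldots,B^s_n$, in some order, for some $s$.
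\item[\textup{(c)}] Every allocation $\bY$ of $F$ satisfies $\sum_jc_j(Y_j)\geq nP-D$.
\item[\textup{(d)}] If $t\in\mathbb R^n$ satisfies $\eta\leq\max_jt_j\leq P/(2n)$ and $\sum_jt_j\geq n\eta-D$, then some allocation $\bY$ of $F$ has $c_j(Y_j)\leq P+t_j$ for all $j$.
\item[\textup{(e)}] One chore of $F$, the \emph{anchor}, costs every agent less than $P$. Every other chore of $F$ costs every agent at most $\theta P$.
\end{itemize}
\end{proposition}

The main task is to reconcile (b) with (d). For (d) we use a large supply of small chores, called coins. In the situation of (b), all coins will be confined to the bundle of the anchor. They are released once the holder of the anchor accepts a cost of $P+\eta$.

\begin{proof}
Identify $\mathcal S$ with $[L]$. Within this proof, renumber the columns of each table so that column $i_s$ has number $0$ and the others have numbers $1,\ldots,n-1$. We call these numbers \emph{slots}. Every chore is given a slot in every state, and $B^s_b$ is the set of chores in slot $b$ in state $s$.

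\medskip\noindent\emph{Step 1: the chores other than coins.}
Fix an integer $u\geq1$ such that $u\eta+d^s_j(b)\geq\eta$ for all $s,j,b$. Put
\[
\rho=5n,\qquad K=(u+1)\rho,\qquad A=2^{L+2}K,\qquad Q=A+\rho+1 .
\]
We create the following chores, each with an integer \emph{nominal size}. The number $T$ and the sizes of the padding blocks are fixed below.
\[
\begin{array}{l|c|c}
\text{Chore}&\text{Nominal size}&\text{Slot in state }s\\ \hline
\text{anchor}&T-A-\rho&0\\
\text{small key }r,\ \text{for }r\in[L]&2^rK&0\text{ if }s=r,\text{ otherwise }1\\
\text{large key }r,\ \text{for }r\in[L]&A-2^rK&0\text{ if }s=r,\text{ otherwise }2\\
\text{shim }\tau,\ \text{for }\tau=0,\ldots,u-1&A+\rho&3\\ \hline
\text{marked block }g_{j,\omega},\ \text{for }j\in N,\ \omega\in[n-1]^L&Q&\omega_s\\
\text{long block }r,\ \text{for }r\in[L]&Q+2^rK&1\text{ if }s=r,\text{ otherwise }2\\
\text{short block }r,\ \text{for }r\in[L]&Q&2\text{ if }s=r,\text{ otherwise }1\\
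n\text{ spare blocks for each }q=Q+1,\ldots,2Q-1&q&1\\
\text{one padding block for each }b\in[n-1]&\text{at least }Q&b\\
\nu\text{ standard blocks for each }b\in[n-1]&Q&b
\end{array}
\]
The chores in the lower part of the table are the \emph{blocks}. The total nominal size in each slot is independent of the state, because the long and short blocks offset the movement of the keys. We may therefore choose the padding blocks so that, without the standard blocks, all slots $b\in[n-1]$ have the same total $T_0$. Set $T=T_0+\nu Q$. In every state, slot $0$ then has total $T-\rho$ and every other slot has total $T$.

No nominal size other than that of the anchor depends on $\nu$. Choose $\nu$ so large that $T$ exceeds the total nominal size of all keys and shims, every chore other than the anchor has nominal size at most $\theta T-2$, and
\begin{equation}
\label{eq:nu}
T/2\geq Q(n-1)^L+Q+4,\qquad (n-1)\nu Q\geq(n-\tfrac32)T+Q .
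\end{equation}

\medskip\noindent\emph{Step 2: a generic perturbation.}
For $b\in[n-1]$, let the \emph{cell} $C^s_b$ be the set of blocks in slot $b$ in state $s$. Let $V$ be the linear span of the indicator vectors of all cells. The space $V^\perp$ is not a finite union of proper subspaces. Hence there is a vector $\pi\in V^\perp$ such that $\pi(S)\neq0$ for every set $S$ of blocks whose indicator is outside $V$. Scale $\pi$ so that $\sum_e|\pi(e)|<1$. Let $v(e)$ be the nominal size of $e$, increased by $\pi(e)$ if $e$ is a block. The slot totals are unchanged, and every block has $v(e)>A+\rho$.

We claim that \emph{if $S$ is a set of blocks and $v(S)$ is an integer, then $S$ is a union of cells of a single state.} Indeed, $\pi(S)=0$, so the indicator of $S$ lies in $V$. Thus there are functions $\psi_s\colon[n-1]\to\mathbb R$ such that this indicator equals $\sum_s\psi_s(\omega_s)$ on every block whose slots are $\omega_1,\ldots,\omega_L$. Every $\omega\in[n-1]^L$ occurs among the marked blocks. If two of the functions $\psi_s$ were nonconstant, the sum would take at least three values. So at most one is nonconstant, which proves the claim.

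\medskip\noindent\emph{Step 3: coins and costs.}
We use the following fact. Suppose that numbers $m^s_b$, for $s\in[L]$ and $b\in[n-1]$, have the same sum $\sum_bm^s_b=m\neq0$ for every $s$. Then the function
\begin{equation}
\label{eq:product}
\omega\longmapsto m^{1-L}\prod_{s\in[L]}m^s_{\omega_s}
\end{equation}
sums to $m^s_b$ over $\{\omega:\omega_s=b\}$. It is nonnegative if all $m^s_b$ are nonnegative.

By (T3), choose numbers $\mu^s_b\leq\min_jd^s_j(b)$ with $\sum_{b\in[n-1]}\mu^s_b=-D$. Define a common correction $\varphi$, equal to $\eta$ on the anchor and to $\tau\eta$ on shim $\tau$. On the blocks $g_{1,\omega}$, choose $\varphi$ so that its total over slot $b\in[n-1]$ in state $s$ is $\mu^s_b$. This is possible by~\eqref{eq:product}, with $m=-D-\eta u(u-1)/2$. On all other chores, $\varphi$ is zero.

Next, define an individual correction $f_j$ for each agent $j$. It equals $-\delta_r$ on small key $r$ whenever $i_r=j$. On the blocks $g_{j,\omega}$, choose $f_j$ so that its total over slot $b\in[n-1]$ in state $s$ is $d^s_j(b)-\mu^s_b$. On all other chores, $f_j$ is zero. The sums required of the blocks $g_{j,\omega}$ are nonnegative. By (T1) and (T2), in every state they add up to
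\[
D-\kappa_j-\eta+\sum_{r:\,i_r=j}\delta_r>0 .
\]
So~\eqref{eq:product} applies again and gives $f_j(g_{j,\omega})\geq0$.

Finally, add the \emph{coins}, all of which lie in slot $0$ in every state. There are $n$ spare coins of each weight $(u+1)\eta,\ldots,(2u-1)\eta$, and a large number of standard coins of weight $u\eta$. Define $\Lambda$ so that the total weight of the coins is $\Lambda\rho$, and put $P=\Lambda T$. Let $w(e)$ be the weight of $e$ if $e$ is a coin, and let $w(e)=\Lambda v(e)+\varphi(e)$ otherwise. The costs are
\[
c_j(e)=w(e)+f_j(e).
\]
Adding standard coins makes $\Lambda$ arbitrarily large without changing $v$, $\varphi$, or $f_j$. The rest of the proof imposes finitely many lower bounds on $\Lambda$, and we take $\Lambda$ to satisfy all of them.

For large $\Lambda$, all weights and costs are positive and (e) holds. We have $w(B^s_0)=P+\eta$ and $w(B^s_b)=P+\mu^s_b$ for $b\in[n-1]$. Together with (T1) and the choice of $f_j$, this gives (a). It also gives
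\begin{equation}
\label{eq:total}
w(F)=nP+\eta-D .
\end{equation}
The negative values of all the $f_j$ together sum to $-\sum_s\delta_s\geq-\eta$, so (c) follows.

\medskip\noindent\emph{Step 4: proof of \textup{(b)}.}
Consider an allocation of $F$ that costs every agent less than $P+\eta$, and ignore the coins for now. For large $\Lambda$, any set $S$ with $v(S)>T$ costs every agent at least $P+\eta$. Hence every bundle has $v$-size at most $T$.

The chores accompanying the anchor thus have total $v$-size at most $A+\rho$, so none is a block. If one were a shim, it would be the only one, and the bundle would cost at least $P+\eta$. So they are keys. Their total size is a multiple of $K>\rho$, and is therefore at most $A$. The bundle of the anchor consequently has $v$-size at most $T-\rho$. The total $v$-size is $nT-\rho$, so all these bounds are tight. That is, the keys with the anchor have total size $A$, and each of the other $n-1$ bundles has $v$-size $T$.

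In each of those $n-1$ bundles, the blocks form a set of integer $v$-size, which is nonempty by the choice of $\nu$. By Step~2, this set is a union of cells of one state. Cells of different states share a marked block, so the state $s$ is the same for all the bundles. Each of them therefore contains exactly one cell $C^s_b$.

The keys and shims in the bundle of $C^s_b$ have the same total size as those in $B^s_b$. Modulo $K$, a key has size $0$ and a shim has size $\rho$, and $u\rho<K$. So the numbers of shims agree, and hence so do the total sizes of the keys. In particular, all shims are with $C^s_3$, and no key is with $C^s_b$ for $b\geq3$.

The small keys together have size less than $A/2$, while each large key has size strictly between $A/2$ and $A$. By uniqueness of binary expansions, the keys with $C^s_1$ are exactly the small keys other than key $s$. The only way to obtain size $A$ from the remaining keys is to take small key $s$ and large key $s$. These two are with the anchor, and the other large keys are with $C^s_2$.

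Apart from the coins, the bundles are now those of state $s$. A coin in the bundle of $C^s_b$ would raise its cost to its holder $j$ to at least $P+d^s_j(b)+u\eta\geq P+\eta$. So all coins are with the anchor, proving (b).

\medskip\noindent\emph{Step 5: proof of \textup{(d)}.}
Choose $i$ with $t_i\geq\eta$, and two further distinct agents $k$ and $k'$. Give the anchor to $i$ and all blocks $g_{k,\omega}$ to $k'$. The other agents start with nothing. We extend the bundle of each $j\neq k$, using no further marked blocks, to a bundle $Y_j$ with
\begin{equation}
\label{eq:target}
P+t_j-\eta<w(Y_j)\leq P+t_j .
\end{equation}
Let $\Lambda a_j$ be $P+t_j$ minus the weight of the starting bundle of $j$. For large $\Lambda$, the assumptions on $t$ give $t_j\geq-D-(n-1)P/(2n)\geq-P/2$. Also, the starting bundle of $k'$ weighs at most $\Lambda(Q(n-1)^L+2)$. By~\eqref{eq:nu},
\[
Q+2\leq a_j\leq T+\frac{T}{2n}\quad(j\neq i,k),
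\qquad
a_i=A+\rho+\frac{t_i-\eta}{\Lambda}\leq Q+\frac{T}{2n}.
\]
Every integer that is at least $Q$ is the nominal size of some standard blocks together with at most one spare block. Likewise, every multiple of $\eta$ that is at least $u\eta$ is the weight of some standard coins together with at most one spare coin.

If $a_j\geq Q+2$, give $j$ such blocks of total nominal size $\lfloor a_j\rfloor-2$. Since $\sum_e|\pi(e)|<1$, the weight still missing is strictly between $\Lambda$ and $4\Lambda$. As $\Lambda\geq u\eta$, coins can be added to achieve~\eqref{eq:target}.

If $a_j<Q+2$, then $j=i$ and $0\leq t_i-\eta<3\Lambda$. Put $\tau=\lfloor t_i/\eta\rfloor-1$. Give $i$ shim $\tau$ if $\tau<u$. Otherwise give her shim $0$ and coins of total weight $\tau\eta$. In both cases $w(Y_i)=P+(\tau+1)\eta$, which satisfies~\eqref{eq:target}.

There are enough chores for all of this. Each agent uses at most one spare block and at most one spare coin. The standard blocks used have total nominal size at most $\sum_{j\neq k}a_j\leq(n-\frac32)T+Q$, which is available by~\eqref{eq:nu}. Each agent uses coins of weight less than $4\Lambda$, and for large $\Lambda$ the standard coins weigh at least $4n\Lambda$.

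Give all remaining chores to $k$. By~\eqref{eq:total} and~\eqref{eq:target},
\[
w(Y_k)\leq P+n\eta-D-\sum_{j\neq k}t_j\leq P+t_k .
\]
No agent $j$ holds a block $g_{j,\omega}$. Hence $c_j(Y_j)\leq w(Y_j)$ for all $j$, proving (d).
\end{proof}

\subsection{Four or more agents}

\begin{theorem}
\label{thm:main}
For every $n\geq4$ and every $\lambda\geq1$, there is an instance with $n$ agents, equal shares, and strictly positive additive costs in which every allocation that is PROPX with tolerance $\lambda$ is strictly dominated. In particular, this instance has no allocation that is PROPX and weakly PO, and hence none that is PROPX and PO.
\end{theorem}

We first describe the instance, then prove two lemmas, and then prove the theorem. Rounding $\lambda$ up, we may assume that it is an integer. Put
\[
\eta=\frac1{4n},\qquad W=4^{n+1},\qquad D=n(W+\eta).
\]

\paragraph{Personal chores}
Let $E=\{p_1,\ldots,p_n\}$. Agent $j$ has cost $\eps_j$ for $p_j$, where $0<\eps_1<\cdots<\eps_n<\eta$ are fixed below. For $\ell\neq j$, let $c_j(p_\ell)=1$ if $\{j,\ell\}$ is $\{1,2\}$ or $\{3,4\}$, and let $c_j(p_\ell)=4^\ell$ otherwise. For $n=4$ this gives the following costs.
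\[
\begin{array}{c|cccc}
\text{Agent}&p_1&p_2&p_3&p_4\\ \hline
1&\eps_1&1&64&256\\
2&1&\eps_2&64&256\\
3&4&16&\eps_3&1\\
4&4&16&1&\eps_4
\end{array}
\]
Write $\kappa_j=c_j(E)$, and note that $\kappa_j\leq W-1$. For each agent $i$, define a pair $R_i$ of other agents by $R_i=\{3,4\}$ if $i\leq2$ and $R_i=\{1,2\}$ if $i\geq3$. Put
\[
H_i=\{p_\ell:\ell>i,\ \ell\notin R_i\},\qquad
\alpha_i=3\cdot4^{i-1},\qquad
\beta_i=\alpha_i+\sum_{p_\ell\in H_i}4^\ell .
\]
Then $\alpha_i\leq\beta_i<2\cdot4^n$. Both members of $R_i$ have cost $4^\ell$ for every $p_\ell\in H_i\cup\{p_i\}$. For $j\in R_i$, we have
\begin{equation}
\label{eq:bins}
c_j(p_i)\geq\alpha_i+1,\qquad
c_j(H_i\cup\{p_i\})\geq\beta_i+1,\qquad
\kappa_j\leq\alpha_i+\beta_i-\tfrac23 .
\end{equation}
The first two inequalities follow from $4^i-\alpha_i\geq1$. For the third, the chores of $E$ outside $H_i\cup\{p_i\}$ cost $j$ at most $(4^i-4)/3+1+\eps_j\leq4^i/3$. Hence $\alpha_i+\beta_i-\kappa_j\geq4^i/6\geq2/3$.

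Thus, in the eyes of $R_i$, two bins of capacities $\alpha_i$ and $\beta_i$ have more than enough total room for $E$, yet $H_i\cup\{p_i\}$ cannot be packed into them.

\paragraph{States}
Set $\eps_{n+1}=\eta$. For $i=n,n-1,\ldots,1$ in turn, we define the states of agent $i$ and then the number $\eps_i$. A \emph{state of $i$} is a triple $(R,\sigma,x)$, where $R\subseteq N\setminus\{i\}$, $\sigma=(\sigma_j)_{j\in R}$, and $x=(x_j)_{j\neq i}$. The entries of $x$ are integer multiples of $\eps_{i+1}$ and satisfy
\[
x_j\leq\eta\ \ (j\neq i),\qquad x_j\leq-\sigma_j\ \ (j\in R),\qquad\sum_{j\neq i}x_j\geq-nW .
\]
In addition, the triple must be of one of two kinds.
\begin{itemize}
\item In an \emph{early} state, $R$ consists of a single agent $r\neq i$, and $\sigma_r=W$.
\item In a \emph{late} state, $R=R_i$, the two entries of $\sigma$ are $\alpha_i$ and $\beta_i$ in either order, and $x_j\geq-W$ for all $j\neq i$. The bound on $\sum_jx_j$ is then automatic.
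\end{itemize}
Agent $i$ has a finite number $L_i\geq1$ of states. List the early states first, by increasing $\sum_jx_j$. Then list the late states, in lexicographically increasing order of the pair
\[
\Bigl(\ \sum_{j\notin R\cup\{i\}}x_j,\ \ \sum_{j\in R}x_j\Bigr).
\]
Ties are broken arbitrarily. Put
\[
\eps_i=\frac{\eps_{i+1}}{4n\lambda L_i^2},
\]
and, if $s$ is the $h$-th state in this list, put $i_s=i$ and $\delta_s=2h\eps_i$.

Let $\mathcal S$ be the set of all states of all agents. The numbers $\delta_s$ of the states of $i$ sum to at most $2L_i^2\eps_i\leq\eps_{i+1}/(2n)$. Hence $\sum_{s\in\mathcal S}\delta_s\leq\eta$, and $\delta_s<\eps_{i+1}/2$ for each state $s$ of $i$. Note also that $\eta$ and all integers are multiples of every $\eps_{i+1}$.

\paragraph{Tables}
Let $s=(R,\sigma,x)$ be a state of $i$. Start with the entries
\[
d^s_j(b)=
\begin{cases}
\eta-\delta_s&\text{if }j=b=i,\\
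x_j-\delta_s&\text{if }j=b\neq i,\\
-\sigma_b-\delta_s&\text{if }j\neq b\text{ and }j,b\in R,\\
\eta&\text{otherwise.}
\end{cases}
\]
Then change one entry in each row $j$ so that the row sums to $-\kappa_j$. If $j\in R$, change an entry in a column outside $R\cup\{i\}$. Such a column exists because $n\geq4$. If $j\notin R$, change an entry in a column of $R$. Conditions (T1) and (T2) hold by construction.

For $j\in R$, the original row sum is at most $n\eta-\sum_{b\in R}\sigma_b$. This is less than $-\kappa_j$, by $\kappa_j\leq W-1$ in an early state and by~\eqref{eq:bins} in a late state. So the change is an increase, and consequently
\begin{equation}
\label{eq:pinned}
d^s_j(b)\geq\eta\qquad\text{whenever }b\notin R\text{ and }j\neq b .
\end{equation}
For $j\notin R$, the changed entry is at least $-\kappa_j-n\eta>-W$. In an early state, the minimum of every column $b\neq i$ is therefore its diagonal entry, and these entries sum to at least $-nW-n\eta=-D$. In a late state, every entry is at least $-W-\eta$. So (T3) holds in both cases.

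\paragraph{The instance}
Apply Proposition~\ref{prop:realize} with $\theta=1/(2n\lambda)$ and $P\geq4^n/\theta$, and let $M=F\cup E$. By (a) and (T2), $c_j(F)=nP-\kappa_j$. Hence $\PROP_j=P$ for every agent.

Call an allocation \emph{fair} if it is PROPX with tolerance $\lambda$. We use only two consequences of fairness.
\begin{itemize}
\item[(F1)] Every excess is at most $P/(2n)$. Indeed, an agent holding a chore other than the anchor has excess at most $\lambda\theta P$, and any other agent has negative excess.
\item[(F2)] An agent $j$ with excess at least $\eta/2$ does not hold $p_j$, because $\lambda\eps_j<\eta/2$.
\end{itemize}

\begin{lemma}
\label{lem:entry}
Let $z=(z_j)_{j\neq i}$ consist of multiples of $\eps_{i+1}$, with $z_j\leq\eta$ for all $j$ and $\sum_jz_j\geq-nW$. Then agent $i$ has either an early state with $x=z$ or a late state with $x\leq z$.
\end{lemma}

\begin{proof}
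If $z_r\leq-W$ for some $r$, take the early state with $R=\{r\}$ and $x=z$. Otherwise take $R=R_i$ with either choice of $\sigma$. Put $x_j=\min\{z_j,-\sigma_j\}$ for $j\in R$, and $x_j=z_j$ for the other agents.
\end{proof}

\begin{lemma}
\label{lem:step}
Every fair allocation in which all excesses are less than $\eta$ is strictly dominated.
\end{lemma}

\begin{proof}
Let $\bX$ be such an allocation, and write $E_j=X_j\cap E$. By (b), the sets $X_j\cap F$ are the bundles of a state $s=(R,\sigma,x)$ of some agent $i$. Write $\gamma=\eps_{i+1}$.

By~\eqref{eq:pinned}, each bundle $B^s_b$ with $b\notin R$ is held by agent $b$. In particular, the excess of $i$ is $\eta-\delta_s+c_i(E_i)\geq\eta/2$. By (F2), she does not hold $p_i$. Every other chore of $E$ costs her at least $1$, so $E_i=\emptyset$.

The members of $R$ hold the bundles indexed by $R$. Either each holds her own bundle, or $s$ is late and the two have \emph{swapped}. For $j\in R$, let $\sigma'_j=\sigma_b$, where $B^s_b$ is the bundle that $j$ holds. If there is no swap, put $z=x$. If there is a swap, put $z_j=-\sigma'_j$ for $j\in R$ and $z_j=x_j$ for the other agents. In both cases $(R,\sigma',z)$ is a state of $i$ of the same kind as $s$, and the excess of each $j\neq i$ is $z_j-\delta_s+c_j(E_j)$. Since $\delta_s<\gamma$,
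\begin{equation}
\label{eq:room}
z_j+c_j(E_j)<\eta+\gamma<1\qquad(j\neq i).
\end{equation}
Each chore of $H_i\cup\{p_i\}$ costs each agent $j\neq i$ at least $\gamma$. Since $z_j$ and $\eta$ are multiples of $\gamma$, it follows from~\eqref{eq:room} that
\begin{equation}
\label{eq:raise}
z_j+\gamma\leq\eta\qquad\text{whenever }j\text{ holds a chore of }H_i\cup\{p_i\}.
\end{equation}

It suffices to find a state $s'$ of $i$ that is listed after $s$, with vector $x'$, and a partition $(E'_j)_{j\neq i}$ of $E\setminus\{p_i\}$ such that
\begin{equation}
\label{eq:goal}
x'_j+c_j(E'_j)\leq z_j+c_j(E_j)\qquad(j\neq i).
\end{equation}
Indeed, we can then give $B^{s'}_i\cup\{p_i\}$ to $i$ and $B^{s'}_j\cup E'_j$ to each $j\neq i$. Since $\delta_{s'}\geq\delta_s+2\eps_i$, the cost of every agent falls by at least $\eps_i$.

Let $k$ be the holder of $p_i$, and let $z^+$ be $z$ with its $k$-th entry increased by $\gamma$. In the first three cases below we take $E'_j=E_j\setminus\{p_i\}$, so that~\eqref{eq:goal} holds for every $x'\leq z^+$.

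\medskip\noindent\emph{Case 1: $s$ is early.}
Here $z=x$. By~\eqref{eq:raise}, Lemma~\ref{lem:entry} applies to $z^+$. It gives either an early state with a larger sum or a late state. Both are listed after $s$.

\medskip\noindent\emph{Case 2: $s$ is late and $k\notin R$.}
By~\eqref{eq:raise}, $(R,\sigma',z^+)$ is a late state. Its sum outside $R$ is larger than that of $s$, so it is listed after $s$.

\medskip\noindent\emph{Case 3: $s$ is late, $k\in R$, and $z_k<-\sigma'_k$.}
There is no swap, so $z=x$, and $z_k+\gamma\leq-\sigma'_k$. Thus $(R,\sigma',z^+)$ is a late state. It has the same sum outside $R$ as $s$ and a larger sum on $R$, so it is listed after $s$.

\medskip\noindent\emph{Case 4: $s$ is late, $k\in R$, and $z_k=-\sigma'_k$.}
By~\eqref{eq:room}, $c_k(E_k)<\sigma'_k+1$. Since $p_i\in E_k$, the first inequality of~\eqref{eq:bins} forces $\sigma'_k=\beta_i$. The second then shows that some $q\in H_i$ is held by an agent $k'\neq k$, and $k'\neq i$ because $E_i=\emptyset$. Form the sets $E'_j$ by removing $p_i$ from $k$ and moving $q$ from $k'$ to $k$. Put
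\[
x'_k=z_k+4^i-c_k(q),\qquad x'_j=z_j\quad(j\neq i,k,k').
\]
These agents satisfy~\eqref{eq:goal} with equality. Also $-W\leq x'_k\leq-\beta_i$, since $4^i<c_k(q)\leq4^n$ and $\beta_i<2\cdot4^n$. It remains to choose $x'_{k'}$.

If $k'\notin R$, put $x'_{k'}=z_{k'}+\gamma$. Then~\eqref{eq:goal} holds because $c_{k'}(q)\geq\gamma$. By~\eqref{eq:raise}, $(R,\sigma',x')$ is a late state. Its sum outside $R$ is larger than that of $s$.

If $k'\in R$, then $\sigma'_{k'}=\alpha_i$ and $c_{k'}(q)=c_k(q)$. By~\eqref{eq:room}, $z_{k'}<1-c_k(q)<-\alpha_i$. So there is no swap, and $z=x$. Put
\[
x'_{k'}=\min\{z_{k'}+c_k(q),\,-\alpha_i\}.
\]
Then~\eqref{eq:goal} holds, and $(R,\sigma',x')$ is a late state with the same sum outside $R$ as $s$. Since $z_{k'}+c_k(q)<1$, we have $x'_{k'}>z_{k'}+c_k(q)-\alpha_i-1$. Therefore
\[
(x'_k+x'_{k'})-(x_k+x_{k'})>4^i-\alpha_i-1\geq0 .
\]
Whether or not $k'\in R$, the new state is listed after $s$.
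\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bX$ be fair, let $y_j$ be the excess of agent $j$, and let $i$ be an agent of maximum excess. If $y_i<\eta$, Lemma~\ref{lem:step} applies. So suppose that $y_i\geq\eta$. By (F2), $p_i$ is held by another agent, at a cost of at least $1$. Together with (c), this gives
\begin{equation}
\label{eq:waste}
\sum_{j\in N}y_j\geq1-D .
\end{equation}

First suppose that $y_i\geq2\eta$, and put $t_j=y_j-\eta$ for all $j$. By (F1), $\eta\leq\max_jt_j\leq P/(2n)$. By~\eqref{eq:waste} and $n\eta=1/4$, we have $\sum_jt_j\geq n\eta-D$. Take the allocation of $F$ given by (d), and add $p_j$ to the bundle of each agent $j$. Her new excess is at most $y_j-\eta+\eps_j<y_j$.

Now suppose that $\eta\leq y_i<2\eta$. For $j\neq i$, put $z_j=\eta\lfloor y_j/\eta\rfloor-\eta$. Then $y_j-2\eta<z_j\leq y_j-\eta<\eta$. By~\eqref{eq:waste},
\[
\sum_{j\neq i}z_j\geq\sum_{j\in N}y_j-2n\eta\geq1-nW-3n\eta\geq-nW .
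\]
Lemma~\ref{lem:entry} gives a state $s$ of $i$ with $x\leq z$. Give $B^s_j\cup\{p_j\}$ to each agent $j$. The new excess of $i$ is $\eta-\delta_s+\eps_i<\eta\leq y_i$. The new excess of each $j\neq i$ is at most $z_j+\eps_j<y_j$.

In every case, $\bX$ is strictly dominated.
\end{proof}

The construction uses many exact equalities between costs, but its conclusion does not depend on them.

\begin{corollary}
\label{cor:robust}
For every $n\geq4$, there are a set $M$ of chores, a number $\zeta>0$, and a nonempty open set of strictly positive cost matrices with the following property. For each of these matrices, no weakly PO allocation satisfies $c_j(X_j\setminus\{e\})\leq(1+\zeta)\PROP_j$ for all $j\in N$ and $e\in X_j$. In particular, there are counterexamples with positive integer costs.
\end{corollary}

\begin{proof}
In the instance of Theorem~\ref{thm:main}, every allocation either violates PROPX or is strictly dominated. Either alternative is witnessed by finitely many strict inequalities, and there are finitely many allocations. All these inequalities persist when the costs are perturbed slightly and each $\PROP_j$ is multiplied by $1+\zeta$, for a small enough $\zeta>0$. The resulting open set contains a rational matrix, which can be scaled to an integer one.
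\end{proof}

\subsection{Identical orderings}

In the instance above, each agent has a different cheapest chore. Some disagreement about the order of the chores is unavoidable. An instance has \emph{identical orderings} if the chores can be listed as $e_1,\ldots,e_m$ so that $c_j(e_1)\leq\cdots\leq c_j(e_m)$ for every agent $j$.

\begin{theorem}
\label{thm:ido}
For any number of agents with equal shares, strictly positive additive costs, and identical orderings, there is an allocation that is PROPX and PO.
\end{theorem}

\begin{proof}
Given an allocation $\bX$, let the \emph{level} $\ell_j$ of agent $j$ be the number of chores $e\in M$ with $c_j(e)<c_j(X_j)-\PROP_j$. Let her \emph{score} be the pair $(\ell_j,c_j(X_j))$, and compare scores lexicographically. The score of an agent is a strictly increasing function of her cost. Sort the $n$ scores in nonincreasing order, and choose $\bX$ so that this list is lexicographically smallest. A dominating allocation would have a smaller list, so $\bX$ is PO.

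Some agent $k$ has $c_k(X_k)\leq\PROP_k$. Otherwise every agent would strictly prefer the bundle of another agent, and exchanging bundles along a cycle of such preferences would dominate $\bX$.

Suppose that $\bX$ is not PROPX. Then some agent $i$ holds a chore $e_t$ with $c_i(e_t)<c_i(X_i)-\PROP_i$. By the common ordering, $\ell_i\geq t$, and clearly $i\neq k$. Move $e_t$ from $i$ to $k$. The score of $i$ falls, since $c_i(e_t)>0$. The new excess of $k$ is at most $c_k(e_t)$, so her new level is at most $t-1$. Both new scores are smaller than the old score of $i$, and no other score changes. The sorted list has become smaller, a contradiction.
\end{proof}

\section{Conclusion}

For every $n\geq4$, equal shares and strictly positive additive costs do not guarantee an allocation of chores that is PROPX and PO, or even PROPX and weakly PO. The conflict between the two requirements therefore needs neither zero costs nor unequal shares. In the same setting, a common ordering of the chores restores compatibility for any number of agents.

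Our construction uses two disjoint pairs of agents, so it does not apply to three agents. It also leaves open how few chores a counterexample can have, and how large the constant $\zeta$ in Corollary~\ref{cor:robust} can be. Finally, the proof of Theorem~\ref{thm:ido} does not give a polynomial-time algorithm.

\end{document}
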